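\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\mathrm{Opt}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\su}[1]{^{(#1)}}

\title{A Short Proof of the Approximation Guarantee\\ for Dictionary Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dictionary learning asks for an approximate factorization $X\approx AY$ in which $A$ has few columns and $Y$ has sparse columns. Bhaskara and Tai (2019) gave a bi-criteria guarantee for this task that needs neither incoherence nor randomness, by reducing it to a problem they named \emph{threshold correlation}.

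We give a short, self-contained proof of their theorem. The original argument estimates the progress available to each signal, combines the estimates by convexity, and then prunes twice to meet the threshold. We replace these steps with one matrix inequality, proved by separating large correlations from small ones. The same device shortens the analysis of their threshold correlation algorithm and improves its guarantee from $(\tau/4,\tau^2/32)$ to $(\tau/4,\tau/4)$. It also gives a smaller dictionary in the presence of outliers.
\end{abstract}

\section{Introduction}\label{sec:intro}

Sparse coding goes back to the model of early vision proposed by \citet{OF}. One is given signals $x_1,\dots,x_n\in\R^d$ and looks for a short list of vectors, called atoms, such that every signal is close to the span of a few of them. Heuristics such as K-SVD \citep{AEB} are widely used. Algorithms that provably recover a hidden dictionary usually need it to be full rank or incoherent, and need at least some of the coefficients to be random \citep{SWW,AGM,AV}.

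\citet{BT} showed that these assumptions can be dropped if one only wants a small reconstruction error and will accept more atoms and denser coefficients. Their algorithm is greedy, and the difficulty in analyzing it comes from a threshold: to stay sparse, a signal may use a new atom only when the two are strongly correlated. Most of their proof is spent finding an atom that makes progress under this restriction. We instead bound the total effect of all the correlations below the threshold, which takes one line. What is left is the usual analysis of a greedy pursuit.

\subsection{Problem formulations and motivation}

\paragraph{Approximate dictionary learning.}
Let $X$ have columns $x_1,\dots,x_n$. Some unknown dictionary with $m$ atoms approximates $X$ with relative squared error $\gamma^*$, using $k$ atoms per signal. We want error $\gamma^*+\eps$, with a dictionary size and a sparsity that do not depend on $n$ or $d$. When $n$ and $d$ are large, such a factorization compresses the data.

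\paragraph{The threshold correlation problem.}
New atoms are supplied by a subroutine for the following variant of the top singular vector problem.

\begin{definition}[\citealp{BT}]\label{def:tc}
An instance of $\tau$-TC consists of vectors $v_1,\dots,v_n\in\R^d$ of norm at most $1$ and weights $w_1,\dots,w_n\ge0$. Put
\[
 f_\sigma(v)=\sum_{i:\ \ip{v,v_i}^2\ge\sigma} w_i\ip{v,v_i}^2,
 \qquad \opt=\max_{\norm{v}=1}f_\tau(v).
\]
For $\alpha,\beta\in(0,1]$, an \emph{$(\alpha,\beta)$-approximation} algorithm finds a unit vector $v$ with $f_{\alpha\tau}(v)\ge\beta\cdot\opt$.
\end{definition}

\paragraph{Approximate dictionary learning with outliers.}
In this variant a $\rho$ fraction of the signals may be ignored. The error is $\norm{X-AY-N}_F^2$, where $N$ is any matrix with at most $\rho n$ non-zero columns.

\subsection{Our results}

Our main contribution is a simpler proof of the following theorem, stated here with explicit constants.

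\begin{theorem}[main theorem of \citealp{BT}]\label{thm:main}
Let $X\in\R^{d\times n}$, and assume that some unknown $A^*\in\R^{d\times m}$ and $Y^*\in\R^{m\times n}$ satisfy:
\begin{enumerate}[(a)]
\setlength{\itemsep}{0pt}
\item $\norm{A_j^*}=1$ for every column $A_j^*$;
\item every column $Y_i^*$ has at most $k$ non-zero entries, and $\norm{Y_i^*}^2\le\Lambda\norm{x_i}^2$;
\item $\norm{X-A^*Y^*}_F^2\le\gamma^*\norm{X}_F^2$.
\end{enumerate}
Let $\eps>0$ and $\tau=\eps^2/(16k\Lambda)$. Given an efficient $(\alpha,\beta)$-approximation algorithm for $\tau$-TC, one can efficiently compute a matrix $A'$ with $\lceil 8m\Lambda/(\beta\eps)\rceil$ columns and a matrix $Y'$ with at most $16k\Lambda/(\alpha\eps^2)$ non-zero entries per column, such that
\[ \norm{X-A'Y'}_F^2\le(\gamma^*+\eps)\norm{X}_F^2 . \]
\end{theorem}

\paragraph{Aside: the constant in the threshold.}
The statement in \citet{BT} prints $\tau=\eps^2/(k\Lambda)$, but their proof calls the subroutine with $\tau=\eps^2/(16k\Lambda)$; see the last lemma and the corollary of their Section~3.1. We use the value from their proof. Our analysis covers every threshold (Theorem~\ref{thm:rate}). At the printed value it gives the same size and sparsity bounds with error $\gamma^*+3\eps$, where their argument gives $\gamma^*+4\eps$. We do not claim error $\gamma^*+\eps$ at that value, and Remark~\ref{rem:constant} shows that their algorithm does not attain it.

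\medskip
The same method applies to the subroutine.

\begin{theorem}\label{thm:tc}
For $0<\tau\le1$, a $(\tau/4,\tau/4)$-approximation to $\tau$-TC can be found in polynomial time.
\end{theorem}

Bhaskara and Tai obtained $(\tau/4,\tau^2/32)$ and asked whether either parameter could be improved. Substituting Theorem~\ref{thm:tc} into Theorem~\ref{thm:main} gives the following, in place of their bound of $O(mk^2\Lambda^3/\eps^5)$ atoms at the same sparsity.

\begin{corollary}\label{cor:main}
Under (a)--(c), relative error $\gamma^*+\eps$ can be achieved efficiently with $\lceil512\,mk\Lambda^2/\eps^3\rceil$ atoms and at most $1024\,k^2\Lambda^2/\eps^4$ non-zero coefficients per signal.
\end{corollary}

For outliers, we reduce their bound of $O(m\Lambda/(\beta\eps^3))$ atoms by a factor of $1/\eps$.

\begin{theorem}\label{thm:outlier}
In Theorem~\ref{thm:main}, weaken (c) to $\norm{X-A^*Y^*-N^*}_F^2\le\gamma^*\norm{X}_F^2$, where $N^*$ has at most $\rho n$ non-zero columns. Then one can efficiently compute $A'$ with $\lceil16m\Lambda/(\beta\eps^2)\rceil$ columns, $Y'$ with the same sparsity as before, and $N'$ with at most $\rho n$ non-zero columns, such that $\norm{X-A'Y'-N'}_F^2\le(\gamma^*+\eps)\norm{X}_F^2$.
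\end{theorem}

\subsection{Related work}

The only earlier proof of Theorem~\ref{thm:main} that we know is the original one. The algorithms analyzed below are those of \citet{BT}, and our contribution is to their analysis. The model for it is the study of the orthogonal greedy algorithm for one signal and a known dictionary, due to \citet{DT} and, for signals that are only approximately representable, to \citet[Theorem~2.3]{BCDD}. Inequality~\eqref{eq:compare} and the closing recurrence come from that literature, and Bhaskara and Tai use versions of both. Cutting a sum at a threshold before applying Cauchy--Schwarz is also an old device, familiar from the Paley--Zygmund inequality. What is new is to make this cut once, on the whole matrix of atom--residual correlations. Our proofs do not rely on any cited result.

Greedy methods have also been analyzed for choosing a dictionary from a given finite pool \citep{DK,FS}. \citet{DDWY} give a relative-error scheme for dictionary learning that runs in polynomial time when $m$, $k$ and $1/\eps$ are constants. Bhaskara and Tai related $\tau$-TC to $2\to q$ norms of matrices. The recent algorithms of \citet{HT} for those norms include the normalized input vectors among their candidates, as does the algorithm in Section~\ref{sec:tc}.

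\section{Preliminaries and overview}\label{sec:prelim}

\subsection{Notation}
We write $\norm{\cdot}$ and $\norm{\cdot}_1$ for the Euclidean and $\ell_1$ norms. Matrices carry the inner product $\ip{P,Q}=\sum_{i,j}P_{ij}Q_{ij}$, whose norm is $\norm{\cdot}_F$. Zero signals need no atoms, so we discard them. All our statements are invariant under scaling, so we assume from now on that $\norm{X}_F=1$.

\subsection{Paper outline}
Section~\ref{sec:algo} contains the entire proof of Theorem~\ref{thm:main}. Section~\ref{sec:tc} proves Theorem~\ref{thm:tc} and Corollary~\ref{cor:main}, and Section~\ref{sec:outlier} proves Theorem~\ref{thm:outlier}.

\section{Algorithm and analysis}\label{sec:algo}

\paragraph{Algorithm outline.}
Each signal $x_i$ holds a set $S_i$ of atoms. Its residual $z_i$ is the component of $x_i$ orthogonal to their span. In each round the subroutine proposes an atom, and the signals whose residuals correlate well enough with it adopt it.\footnote{This follows the outline and analysis in \citet{BT}. Their pseudocode only subtracts $\ip{v,z_i}v$ from $z_i$, which need not preserve orthogonality to earlier atoms. We therefore make the projection explicit.}

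\begin{algorithm}[H]
\caption{Greedy dictionary construction with threshold $\tau$ and $T$ rounds}\label{alg:main}
\begin{algorithmic}[1]
\STATE Start with no atoms, and with $S_i=\emptyset$ and $z_i=x_i$ for all $i$.
\FOR{$T$ rounds}
\STATE Run the $\tau$-TC subroutine on the vectors $z_i/\norm{x_i}$ with weights $\norm{x_i}^2$. Append its output $v$ to $A'$.
\FOR{every $i$ with $\ip{v,z_i}^2\ge\alpha\tau\norm{x_i}^2$}
\STATE Add $v$ to $S_i$, and reset $z_i$ to the component of $x_i$ orthogonal to $\operatorname{span}S_i$.
\ENDFOR
\ENDFOR
\STATE Output $A'$ and $Y'$, where $Y_i'$ expresses $x_i-z_i$ using the atoms in $S_i$.
\end{algorithmic}
\end{algorithm}

\paragraph{Analysis.}
Let $Z$ be the matrix with columns $z_i$, and $Z\su{t}$ its value after $t$ rounds. We always have $z_i\perp x_i-z_i$. In particular $\norm{z_i}\le\norm{x_i}$, so the subroutine receives a valid instance. Its optimum is
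\begin{equation}\label{eq:opt}
 \opt(Z)=\max_{\norm{a}=1}\ \sum_{i:\ \ip{a,z_i}^2\ge\tau\norm{x_i}^2}\ip{a,z_i}^2 .
\end{equation}
The algorithm makes $T$ subroutine calls and solves at most $nT$ least-squares problems. We prove the following guarantee.

\begin{theorem}\label{thm:rate}
Assume (a)--(c). For any $\tau>0$ and $T\ge1$, each column of the output $Y'$ has at most $1/(\alpha\tau)$ non-zero entries, and
\[
 \norm{X-A'Y'}_F^2\le\gamma^*+2\sqrt{k\Lambda\tau}+\frac{4m\Lambda}{\beta T}.
\]
\end{theorem}

Theorem~\ref{thm:main} is the case $\tau=\eps^2/(16k\Lambda)$, $T=\lceil8m\Lambda/(\beta\eps)\rceil$, in which each of the last two terms is at most $\eps/2$.

\subsection{Increment lemma}

The one lemma we need says that a large residual forces $\opt(Z)$ to be large.

\begin{lemma}\label{lem:increment}
Suppose that $\norm{X}_F\le1$, that (a) and (b) hold, and that $\ip{Z,X-Z}=0$. Then
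\[
 \norm{Z}_F^2\le\norm{X-A^*Y^*}_F^2+2\sqrt{k\Lambda\tau}+2\sqrt{m\Lambda\,\opt(Z)} .
\]
\end{lemma}

\begin{proof}
Let $C=(A^*)^{\top}Z$, so that $C_{ji}=\ip{A_j^*,z_i}$. Expanding $\norm{(X-A^*Y^*)-Z}_F^2\ge0$ and using $\ip{Z,X}=\norm{Z}_F^2$, we get
\begin{equation}\label{eq:compare}
 \norm{Z}_F^2\le\norm{X-A^*Y^*}_F^2+2\ip{C,Y^*}.
\end{equation}
Write $C=H+L$, where $H$ keeps the entries with $C_{ji}^2\ge\tau\norm{x_i}^2$ and $L$ keeps the others. By (b), $\norm{Y_i^*}_1\le\sqrt{k\Lambda}\,\norm{x_i}$. Hence the small entries contribute
\[
 \ip{L,Y^*}\le\sum_i\sqrt{\tau}\,\norm{x_i}\cdot\norm{Y_i^*}_1\le\sqrt{k\Lambda\tau}.
\]
The squared norm of row $j$ of $H$ is exactly the sum in \eqref{eq:opt} at the unit vector $a=A_j^*$, so it is at most $\opt(Z)$. There are $m$ rows, and $\norm{Y^*}_F^2\le\Lambda$ by (b). Hence the large entries contribute
\[
 \ip{H,Y^*}\le\norm{H}_F\norm{Y^*}_F\le\sqrt{m\Lambda\,\opt(Z)}. \qedhere
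\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
When signal $i$ adopts $v$, its new span contains $(x_i-z_i)+\ip{v,z_i}v$. So $\norm{z_i}^2$ falls by at least $\ip{v,z_i}^2\ge\alpha\tau\norm{x_i}^2$. It starts at $\norm{x_i}^2$, and therefore $|S_i|\le1/(\alpha\tau)$. Summing over the signals that adopt $v$, one round lowers $\norm{Z}_F^2$ by at least $f_{\alpha\tau}(v)\ge\beta\,\opt(Z)$.

Put $\delta_t=\norm{Z\su{t}}_F^2-\gamma^*-2\sqrt{k\Lambda\tau}$ and $K=4m\Lambda/\beta$. We must show that $\delta_T\le K/T$, so we may assume $\delta_0\ge\dots\ge\delta_T>0$. For $t<T$, Lemma~\ref{lem:increment} and (c) give
\[
 \delta_t\delta_{t+1}\le\delta_t^2\le4m\Lambda\,\opt(Z\su{t})\le K(\delta_t-\delta_{t+1}).
\]
Thus $1/\delta_{t+1}-1/\delta_t\ge1/K$, and summing over $t$ gives $1/\delta_T\ge T/K$.
\end{proof}

This finishes the proof of Theorem~\ref{thm:main}. The next example supports the aside in Section~\ref{sec:intro} and is not used elsewhere.

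\begin{remark}\label{rem:constant}
Let $e_0,\dots,e_n$ be orthonormal, and take $x_i=\frac12e_0+\frac{\sqrt3}{2}e_i$ (before scaling), $A^*=e_0$ and $Y_i^*=\frac18$. Then (a)--(c) hold with $m=k=1$, $\Lambda=\frac1{64}$ and $\gamma^*=\frac{57}{64}$. Let $\eps=\frac3{32}$, and use an exact subroutine ($\alpha=\beta=1$) at $\tau=\eps^2/(k\Lambda)=\frac9{16}$. A signal adopts its first atom $v$ only if $|\ip{v,x_i}|\ge\frac34$, which forces $\ip{v,e_i}^2\ge\frac1{12}$. At most $12$ signals can do so in a round. With either update rule, the relative error after $T$ rounds is thus at least $1-12T/n$. This exceeds $\gamma^*+\eps=\frac{63}{64}$ when $n>768T$.
\end{remark}

\section{Approximability of the threshold correlation problem}\label{sec:tc}

The algorithm of \citet{BT} tries $v_\ell/\norm{v_\ell}$ for every non-zero input vector and keeps the one maximizing $f_{\tau^2/4}$. They analyze it by clustering. We use the standard averaging argument that vectors correlated with a common direction are correlated with one another, and then split at the threshold as before.

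\begin{proof}[Proof of Theorem~\ref{thm:tc}]
Let $W=\opt$. If $W=0$, any unit vector will do, so assume $W>0$. Fix an optimal unit vector $a$ and let $c_i=\ip{a,v_i}$. All sums below run over the indices with $c_i^2\ge\tau$. Thus
\begin{equation}\label{eq:mass}
 \sum_i w_ic_i^2=W,\qquad \sum_i w_i|c_i|\le W/\sqrt{\tau}.
\end{equation}
The vector $u=\sum_iw_ic_iv_i$ has $\ip{a,u}=W$, so
\[
 W^2\le\norm{u}^2=\sum_\ell w_\ell c_\ell\ip{v_\ell,u}\le\frac{W}{\sqrt\tau}\,\max_\ell|\ip{v_\ell,u}|.
\]
Since $\norm{v_\ell}\le1$, some candidate $v=v_\ell/\norm{v_\ell}$ has $|\ip{v,u}|\ge\sqrt\tau\,W$. For this candidate,
\[
 \sqrt\tau\,W\le\sum_iw_i|c_i|\,|\ip{v,v_i}|
 \le\frac\tau2\cdot\frac{W}{\sqrt\tau}+\sqrt{W\,f_{\tau^2/4}(v)} .
\]
Here the terms with $|\ip{v,v_i}|<\tau/2$ are bounded by the second part of \eqref{eq:mass}, and the others by Cauchy--Schwarz and the first part. Rearranging gives $f_{\tau^2/4}(v)\ge\tau W/4$.
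\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Let $\tau=\eps^2/(16k\Lambda)$. If $\tau\le1$, apply Theorem~\ref{thm:main} with $\alpha=\beta=\tau/4$. If $\tau>1$, then $\opt(X)=0$, and Lemma~\ref{lem:increment} with $Z=X$ shows that $Y'=0$ already has error at most $\gamma^*+\eps/2$.
\end{proof}

\section{Dictionary learning with outliers}\label{sec:outlier}

Lemma~\ref{lem:increment} applies to any subset of the signals. We can therefore use it on the inliers, although the algorithm does not know which they are.

\begin{proof}[Proof of Theorem~\ref{thm:outlier}]
Run Algorithm~\ref{alg:main} for $T=\lceil16m\Lambda/(\beta\eps^2)\rceil$ rounds. As before, $|S_i|\le1/(\alpha\tau)$, and each round lowers $\norm{Z}_F^2$ by at least $\beta\,\opt(Z)$. The total decrease is at most $1$, so some $t<T$ has $\opt(Z\su{t})\le1/(\beta T)\le\eps^2/(16m\Lambda)$.

Let $I$ index the zero columns of $N^*$. Apply Lemma~\ref{lem:increment} to the columns of $X$, $Y^*$ and $Z\su{t}$ in $I$. Deleting columns cannot increase \eqref{eq:opt}, and residual norms never grow, so
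\[
 \sum_{i\in I}\norm{z_i\su{T}}^2\le\sum_{i\in I}\norm{z_i\su{t}}^2\le\gamma^*+\frac\eps2+\frac\eps2 .
\]
Let $N'$ agree with $Z\su{T}$ on its $\lfloor\rho n\rfloor$ longest columns and vanish elsewhere. At most $\lfloor\rho n\rfloor$ indices lie outside $I$, so $\norm{X-A'Y'-N'}_F^2\le\sum_{i\in I}\norm{z_i\su{T}}^2\le\gamma^*+\eps$.
\end{proof}

\end{document}
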